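# How many neurons does the limit law of a stochastic neural network describe? A cutoff for finite-range Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras and MacLaurin considered a ring of $N$ neurons with correlated Gaussian weights. They proved that, for almost all weights, the law of a fixed number $m$ of consecutive neurons, averaged over their position, converges to a marginal of a limit law $\mu_e$. We determine how fast $m$ may grow, in total variation, for a fixed time horizon and correlations of finite range. If the sum of the weights received by a neuron is random, the distance almost surely jumps from 0 to 1 at $m=(\log N)/I$, with a Gaussian profile of width of order $\sqrt{\log N}$. The constant $I$ is computed by induction on time. If that sum is deterministic, while the weights and the initial conditions are not, the transition occurs, in probability, at $m$ of order $\sqrt{N\log N}$.

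**Résumé.** Nous déterminons combien de neurones consécutifs la loi limite de Faugeras et MacLaurin décrit en variation totale, à poids fixés et en moyenne sur la position. L'horizon est fixe et les corrélations des poids gaussiens sont de portée finie. Si la somme des poids reçus par un neurone est aléatoire, le seuil vaut $(\log N)/I$. Si elle est déterministe, sans que les poids ni les conditions initiales le soient, il est d'ordre $\sqrt{N\log N}$.

## Version française abrégée

La section 2 présente le modèle, dont les corrélations sont de portée finie. La section 3 construit la loi limite de plusieurs répliques partageant les mêmes poids et en déduit la constante $I$. La section 4 compare point par point les densités du réseau fini à celles de cette limite. Les théorèmes 5.2 et 5.3 établissent les deux seuils.

## 1. Introduction

In [4,5,6] Faugeras and MacLaurin identified the limit law $\mu_e$ of a network of $N$ neurons with correlated Gaussian weights $J$. Corollary 4.3 of [5] applies to an individual network: for almost every $J$, the law of $m$ consecutive neurons at a uniformly chosen position converges weakly to the corresponding marginal of $\mu_e$. The number $m$ is fixed there.

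We ask how far this result extends when $m$ grows with $N$. Let $\Delta_m(J)$ be the total variation distance between the two laws. We fix the time horizon and assume that the correlations have finite range, the case singled out as biologically realistic in [5].

- If the row sums of $J$ are random, as they are under the hypotheses of [4], then almost surely $\Delta_m(J)$ passes from 0 to 1 at $m=(\log N)/I$. Theorem 5.2 gives the constant and the limit profile.
- If the row sums are deterministic, while the weights and the initial conditions are not, the threshold is of order $\sqrt{N\log N}$ (Theorem 5.3). This result holds in probability, and we do not identify the constant.

In both cases the law averaged over $J$ stays close to $\mu_e$ for all $m=o(N)$ (Corollary 4.2). The obstruction is therefore visible only to test functions that depend on the weights.

Limit theorems for independent weights go back to [2,11]; see [1] for rates of convergence and [12] for a recent survey. Correlated weights in continuous time are treated in [7]. As far as we know, neither threshold was known, nor was the first one for independent weights.

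We borrow three ideas. Replicas were used in [2] to reveal a frozen Gaussian field. A bounded relative entropy was used in [3] to treat $o(N)$ particles. The truncated second moment argument of Section 5 is the soft covering method of information theory [14,8,9], whose Gaussian second order term is studied in [13]. A related logarithmic threshold, for empirical block frequencies, appears in [10].

Soft covering is usually applied to independent codewords sent through a known channel. Here the $N$ windows of one network play the role of the codewords. They are dependent and their laws are not explicit. Moreover, the argument involves likelihood ratios of order nearly $N$, which additive errors of order $N^{-1/2}$ do not control. Our main tool, Proposition 4.4, is a pointwise multiplicative bound on densities which allows the number of replicas to grow.

## 2. Mathematical framework

Let $V_n=\{-n,\dots,n\}$ and $N=2n+1$, with $n$ large. Neuron indices are taken modulo $N$, and distances are measured along the ring. Fix $T\ge1$. The membrane potentials obey
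$$U^j_t=\gamma U^j_{t-1}+\sum_{i\in V_n}J_{ji}f(U^i_{t-1})+\theta^j+B^j_{t-1},\qquad j\in V_n,\quad t=1,\dots,T.\tag{1}$$
Here $\gamma\in[0,1)$ and $f:\mathbb R\to(0,1)$ is an increasing Lipschitz bijection. The variables $U^j_0\sim\mu_I$, $\theta^j\sim\mathcal N(\bar\theta,\theta^2)$ and $B^j_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $J$.

The matrix $J=J^n$ is Gaussian, with
$$\mathbb E J_{ij}=\bar J/N,\qquad \operatorname{cov}(J_{ij},J_{i+k,j+l})=\Lambda(k,l)/N,\qquad k,l\in V_n .$$
**Throughout, $\Lambda$ is a positive semidefinite function on $\mathbb Z^2$ which vanishes outside $V_d\times V_d$, for some fixed $d\ge1$.** The covariance operator of the $N^2$ weights then has norm at most $\sum|\Lambda|/N$. Nothing is assumed about the joint law of the $J^n$ for different $n$.

The variance of a row sum of $J$ is
$$\Lambda^{\rm row}=\sum_l\Lambda(0,l).$$
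If $\Lambda^{\rm row}=0$, the row sums are deterministic, so their covariances $\sum_l\Lambda(k,l)$ vanish for all $k$. The hypothesis $\sum_{k,l}\Lambda(k,l)>0$ of [4] therefore implies $\Lambda^{\rm row}>0$.

As in [5], we describe a trajectory $u^j$ by $z^j=(u^j_0,v^j)$, where $v^j_t=u^j_t-\gamma u^j_{t-1}-\bar\theta$ for $1\le t\le T$. We put $x^j_t=f(u^j_{t-1})$, a function of $u_0^j,v^j_1,\dots,v^j_{t-1}$. Densities and integrals refer to products of $\mu_I\otimes\mathrm{Leb}$. All our densities are given by explicit formulas or by integrals of them, so they can be evaluated at every point.

**Definition 2.1.** *Let $1\le m\le N$ and $W=\{1,\dots,m\}$. Let $q_j$ be the density of $(z^i)_{i\in W+j}$ given $J$, and let $\pi$ be the density of $(z^i)_{i\in W}$ under $\mu_e$, which is recalled in Section 3. We set*
$$\check q=\frac1N\sum_{j\in V_n}q_j,\qquad \Delta_m(J)=\int(\check q-\pi)_+ .$$

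Thus $\check q$ is a marginal of the measure $\check Q^{V_n}(J^n)$ of [5]. The distance $\Delta_m(J)$ is the largest error over continuous test functions with values in $[0,1]$. It is nondecreasing in $m$.

By $R$ *replicas* we mean $R$ solutions of (1) which share $J$ and have independent initial conditions, currents and noises. We stack them, so that $v^j,x^j\in\mathbb R^{RT}$. Their joint law, averaged over $J$, is denoted by $Q$. It is shift invariant.

The letter $C$ denotes a large constant depending only on the model, including $T$. The symbol $C_R$ denotes a quantity of the form $CR^C$. Both may change from line to line. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute value of an entry.

## 3. Characterization of the critical constant

To a stationary law $\nu$ of $R$ replicas indexed by $\mathbb Z$ we attach the parameter $\kappa(\nu)=(c,(\Sigma^k)_{|k|\le d})$, where
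$$c=\bar J\,\nu(x^0),\qquad \Sigma^k=\mathbf 1_{k=0}\,\mathrm{Id}_R\otimes\Sigma_0+\sum_l\Lambda(k,l)\,\nu\big(x^0(x^l)^\top\big),\tag{2}$$
and $\Sigma_0=\sigma^2\mathrm{Id}_T+\theta^2 1_T1_T^\top$. A tilde denotes the Fourier series, as in $\tilde\Sigma(\omega)=\sum_k\Sigma^ke^{-ik\omega}$.

The sum over $l$ in (2) is a positive semidefinite kernel. Indeed, its quadratic form at a finitely supported sequence $(a_j)$ equals
$$\lim_{L\to\infty}\frac1L\,\nu\Big(\sum_{j,j'}\sum_{i,i'=1}^L\Lambda(j'-j,i'-i)\,(a_j\cdot x^i)(a_{j'}\cdot x^{i'})\Big)\ge0 .$$
Hence every $\kappa(\nu)$ lies in the convex set $\mathcal K$ of parameters with $|\kappa|_\infty\le C$, $\Sigma^{-k}=(\Sigma^k)^\top$ and $\tilde\Sigma\ge\sigma^2\mathrm{Id}$.

**Proposition 3.1.** *For each $R$ there is a unique stationary law $\mu^{(R)}$ under which the initial conditions are i.i.d. with law $\mu_I$, and $v$ is an independent Gaussian sequence with mean and covariance $\kappa_*=\kappa(\mu^{(R)})$.*

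*Under this law the sequence $v$ of replica $a$ can be written $c+\zeta+\eta^a$, with $c\in\mathbb R^T$ and with $\zeta,\eta^1,\dots,\eta^R$ independent centred stationary Gaussian sequences. The covariances $(F^k)$ of $\zeta$ and $(D^k)$ of $\eta^a$ do not depend on $R$ or $a$, and they vanish for $|k|>d$. Moreover $\tilde D\ge\sigma^2\mathrm{Id}$, and $F\ne0$ if and only if $\Lambda^{\rm row}>0$.*

*Proof.* The entries of $\kappa(\nu)$ with time indices at most $t$ depend only on the law of $(u_0,v_1,\dots,v_{t-1})$. Induction on $t$ gives existence and uniqueness. By uniqueness, the laws $\mu^{(R)}$ are exchangeable and consistent in $R$. So $\tilde\Sigma=\mathrm{Id}_R\otimes\tilde D+1_R1_R^\top\otimes\tilde F$, with $D$ and $F$ independent of $R$. Since $\tilde\Sigma\ge\sigma^2\mathrm{Id}$ for every $R$, we get $\tilde D\ge\sigma^2\mathrm{Id}$ and $\tilde F\ge0$. This gives the representation.

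By (2), $F^0_{11}=\Lambda^{\rm row}(\int f\,d\mu_I)^2$, which is positive when $\Lambda^{\rm row}>0$. If $\Lambda^{\rm row}=0$, then $\sum_l\Lambda(k,l)=0$ for all $k$. In that case $\mu^{(1)}\otimes\mu^{(1)}$ satisfies the definition of $\mu^{(2)}$, so $F=0$. ∎

For $R=1$ this is the induction of [5, Section 3], so $\mu^{(1)}=\mu_e$. We keep this definition of $\mu_e$ when $\sum_{k,l}\Lambda(k,l)=0$. With $S=F+D$, the covariance of $\mu_e$, we define
$$I=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\det\tilde S(\omega)}{\det\tilde D(\omega)}\,d\omega,\qquad \mathcal V=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big(\tilde S(\omega)^{-1}\tilde F(\omega)\big)\,d\omega .\tag{3}$$
Both are finite, and both are positive when $\Lambda^{\rm row}>0$.

*Remark 1.* The constant $I$ is the mutual information per neuron between a trajectory and the frozen field $\zeta$. It is computed by running the induction with $R=2$. For example, take $T=1$ and independent weights of variance $\lambda/N$. Then $F=\lambda(\int f\,d\mu_I)^2$, $S=\sigma^2+\theta^2+\lambda\int f^2d\mu_I$, $I=-\frac12\log(1-F/S)$ and $\mathcal V=F/S$.

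A *block* is the set of coordinates of one replica on one translate of $W$. A configuration on $k$ disjoint blocks is *good* if its $v$-coordinates satisfy $|v|^2\le2km\,\mu_e(|v^0|^2)$. A juxtaposition of good configurations is good. Under $\pi$, the standard deviation of $|v|^2$ is at most $C\sqrt m$. So whenever each block has law $\pi$, the inequalities of Minkowski and Chebyshev give
$$\mathbb P(\text{the configuration is not good})\le C/m.\tag{4}$$

In the finite network, $m$ auxiliary replicas will stand in for $\zeta$. The next lemma shows that this many suffice.

**Lemma 3.2.** *Under $\mu^{(m+2)}$, let $w$ be the restriction to $W$ of the first $m$ replicas, and let $y,y'$ be those of the last two. Write $p$ for their joint and conditional densities, and set*
$$\iota(w,y)=\log\frac{p(y\mid w)}{\pi(y)} .$$

*(i) If $\Lambda^{\rm row}>0$, then $(\iota-mI)/\sqrt{m\mathcal V}$ converges in law to $\mathcal N(0,1)$ as $m\to\infty$.*

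*(ii) If $w$ and $y$ are good, then $p(y,y\mid w)\le C\,p(y\mid w)^2$.*

*Proof.* Let $S_W,F_W,D_W$ be the $mT\times mT$ covariance matrices on $W$. Choose centred coordinates in which $D_W=\mathrm{Id}$ and $F_W=\operatorname{diag}(\lambda_i)$, and let $\bar w$ be the average of the $m$ auxiliary replicas. Given $w$, the $\zeta_i$ are independent Gaussian variables with variances and means
$$e_i=\frac{\lambda_i}{1+m\lambda_i}\le\frac1m,\qquad \hat\zeta_i=me_i\bar w_i .$$

(i) The squared correlation of $\hat\zeta_i$ and $y_i$ is $\rho_i^2=(\lambda_i-e_i)/(1+\lambda_i)$. Diagonalizing the covariance of each standardized pair shows that $\iota$ has the law of
$$\sum_i\Big[\frac12\log\frac{1+\lambda_i}{1+e_i}+\frac{\rho_i}2\big(\xi_i^2-\xi_i'^2\big)\Big],$$
with independent standard normal $\xi_i,\xi_i'$. Its mean is $\frac12\log(\det S_W/\det D_W)+O(1)$, and its variance is $\operatorname{tr}(S_W^{-1}F_W)+O(1)$.

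Each of the three block Toeplitz matrices differs from its block circulant version by a matrix of bounded rank. For $S$ and $D$, both versions have spectrum in $[\sigma^2,C]$. So passing to the circulants changes the mean and the variance by $O(1)$. For the circulants, these two quantities are $m$ times Riemann sums of the smooth integrands in (3). The mean is therefore $mI+O(1)$ and the variance is $m\mathcal V+O(1)$. Since $|\rho_i|\le1$, Lyapunov's theorem applies.

(ii) With $s=y-\hat\zeta$,
$$\frac{p(y,y\mid w)}{p(y\mid w)^2}=\prod_i\frac{1+e_i}{\sqrt{1+2e_i}}\exp\Big(\frac{s_i^2}{1+e_i}-\frac{s_i^2}{1+2e_i}\Big)\le\exp\Big(T+\frac{|s|^2}m\Big).$$
For good $w$ and $y$ we have $|s|^2\le2|y|^2+2|\bar w|^2\le Cm$. ∎

## 4. Comparison of the finite network with the limit law

For $\kappa\in\mathcal K$, let $\varphi_\kappa$ be the Gaussian density on $(\mathbb R^{RT})^{V_n}$ with mean $c$ at each site and block circulant covariance $\Sigma=(\Sigma^{j'-j})_{j,j'}$. We have $\sigma^2\mathrm{Id}\le\Sigma\le C_R\mathrm{Id}$.

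Let $P$ be the law with density $p(z)=\varphi_{\kappa_*}(v)$. Under $P$, sets of sites more than $d$ apart are independent. An arc of at most $N/2$ sites has the same law under $P$ as under $\mu^{(R)}$. In this section $m\le N/2$.

Let $\hat\kappa(z)\in\mathcal K$ be the parameter (2) of the periodic empirical measure of $z$. Given $J$ and $u_0$, the map $v\mapsto v-Jx$ is triangular in time with unit diagonal. It sends $v$ to a centred Gaussian vector with covariance $\mathrm{Id}\otimes\Sigma_0$. For fixed $z$, the vector $Jx$ is Gaussian. Averaging over $J$ shows, as in [4], that $Q$ has density
$$q(z)=\varphi_{\hat\kappa(z)}(v).\tag{5}$$
We write $\ell=\log(q/p)$.

We first record some concentration bounds under $P$. Suppose that $Y_j\in[0,1]$ depends only on the sites in $W+j$. The $Y_j$ split into at most $Cm$ families of independent variables. Hoeffding's inequality and the triangle inequality for sub-Gaussian norms give
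$$\mathbb E_P\exp\Big\{\frac N{Cm}\Big(\frac1N\sum_j(Y_j-\mathbb E_PY_j)\Big)^2\Big\}\le2.\tag{6}$$

Next put $\bar v^j=(1,v^j)$, and define
$$\hat\tau^k=\frac1N\sum_j\bar v^j(\bar v^{j+k})^\top\quad(k\in V_n),\qquad \tau_*=\mathbb E_P\hat\tau,\qquad \|\tau\|=\max_k\frac{|\tau^k|_\infty}{1+|k|},$$
$$G=\sqrt N\,|\hat\kappa-\kappa_*|_\infty,\qquad X=\sqrt N\,\|\hat\tau-\tau_*\| .$$
We claim that
$$\mathbb E_Pe^{G^2/C_R}\le2,\qquad \mathbb E_Pe^{\lambda X}\le C_R\,e^{C\lambda^2}\quad(0\le\lambda\le\sqrt N/C).\tag{7}$$

Since $\mathbb E_P\hat\kappa=\kappa_*$, the first bound follows from (6), applied to each of the $C_R$ entries, and convexity.

For the second, an entry $\xi$ of $\sqrt N(\hat\tau^k-\tau^k_*)$ is a centred polynomial of degree at most two in a standard Gaussian vector. Its quadratic part has rank at most $2N$ and norm at most $C/\sqrt N$, and its linear part has norm at most $C$. So $\mathbb E_Pe^{\lambda\xi}\le e^{C\lambda^2}$ for $|\lambda|\le\sqrt N/C$. For $s\ge1$ and $1\le\lambda\le\sqrt N/C$, a union bound gives
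$$P(X>s)\le C_R\sum_ke^{C\lambda^2-2\lambda s(1+|k|)}\le C_R\,e^{C\lambda^2-2\lambda s}.$$
Integrating this proves (7) for $\lambda\ge1$. The case $\lambda<1$ follows by monotonicity.

**Lemma 4.1.** *For $0\le\eta\le1/C_R$ we have $\log\mathbb E_Pe^{(1+\eta)\ell}\le C_R\,\eta$.*

*Proof.* Let $L_t$ be the density of $Q$ with respect to $P$ on $\mathcal F_t=\sigma(u_0,v_1,\dots,v_t)$, so that $L_0=1$. Formula (5) holds with $t$ in place of $T$, and the entries of $\hat\kappa$ which it then involves are $\mathcal F_{t-1}$-measurable. Hence, as a function of $v_t$, the quotient $L_t/L_{t-1}$ is the ratio of two Gaussian densities $\mathcal N(a_1,\Gamma_1)$ and $\mathcal N(a_0,\Gamma_0)$. They are the conditional laws of $v_t$ given the past for the parameters $\hat\kappa$ and $\kappa_*$. The regression formulas give $\sigma^2\mathrm{Id}\le\Gamma_i\le C_R\mathrm{Id}$ and
$$|a_1-a_0|^2+\|\Gamma_1-\Gamma_0\|_{\rm HS}^2\le C_RY,\qquad Y:=G^2(1+|v|^2/N).$$

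Let $1+e_i$ be the eigenvalues of $\Gamma_0^{-1}\Gamma_1$, and let $\Gamma=(1+\eta)\Gamma_0-\eta\Gamma_1$. For $\eta\le1/C_R$, a Gaussian integration gives
$$\log\mathbb E_P\big[(L_t/L_{t-1})^{1+\eta}\mid\mathcal F_{t-1}\big]=\frac{\eta(1+\eta)}2\big|\Gamma^{-1/2}(a_1-a_0)\big|^2-\frac12\sum_i\big[\eta\log(1+e_i)+\log(1-\eta e_i)\big].$$
The terms linear in $e_i$ cancel, so the right side is at most $C_R\eta Y$.

Since $G^2\le CN$ and $\mathbb E_P|v|^2\le C_RN$, we have $Y\le C_RG^2+C(|v|-\mathbb E_P|v|)^2$. By (7) and Gaussian concentration, $\mathbb E_Pe^{Y/C_R}\le2$.

Let $\bar C\ge1$ be a common value of these constants $C_R$, and let $\phi_t(\eta)=\log\mathbb E_PL_t^{1+\eta}$. This function is nonnegative and nondecreasing. Put $s=\bar C^2\eta$ and suppose $s\le1/2$. Hölder's inequality with exponents $1/(1-s)$ and $1/s$ gives
$$\phi_t(\eta)\le\log\mathbb E_P\big[L_{t-1}^{1+\eta}e^{\bar C\eta Y}\big]\le\phi_{t-1}(4\bar C^2\eta)+\bar C^2\eta .$$
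We iterate $T$ times. As $T$ is fixed, the resulting constant is polynomial in $R$. ∎

**Corollary 4.2.** *For every measurable function $h$ of the $R$ replicas on $W$, with values in $[0,1]$,*
$$\mathbb E_Q\Big(\frac1N\sum_jh(z^{W+j})-\mathbb E_Ph\Big)^2\le C_R\frac mN .$$
*In particular, the marginals of $Q$ and $P$ on $W$ are within $C_R\sqrt{m/N}$ in total variation.*

*Proof.* Lemma 4.1 and Jensen's inequality give $\mathbb E_Q\ell\le C_R$. Apply the entropy inequality $\mathbb E_QZ\le\mathbb E_Q\ell+\log\mathbb E_Pe^Z$ to the exponent $Z$ in (6). The second statement follows by shift invariance. ∎

To obtain pointwise bounds, we estimate how $\ell$ reacts to a change of configuration.

**Lemma 4.3.** *For two configurations $z,z'$, put $g=\sqrt N\,|\hat\kappa(z')-\hat\kappa(z)|_\infty$ and $\chi=\sqrt N\,\|\hat\tau(z')-\hat\tau(z)\|$. Then*
$$|\ell(z')-\ell(z)|\le C_R\big[gX(z)+(g+\chi)(G(z)+g)\big].$$

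*Proof.* Expanding the quadratic form gives $N^{-1}\log\varphi_\kappa(v)=\langle\beta(\kappa),\hat\tau\rangle$. Here $\beta(\kappa)$ is built from $c$, from the blocks of $\Sigma^{-1}$, and from $N^{-1}\log\det\Sigma$, which multiplies the constant entry of $\hat\tau^0$.

The norm dual to $\|\cdot\|$ is the sum of the absolute values of the entries, those of block $k$ being weighted by $1+|k|$. It is submultiplicative on block circulant matrices. The blocks of $\Sigma^{-1}$ are the periodized Fourier coefficients of $\tilde\Sigma^{-1}$. This function and its first three derivatives are bounded by $C_R$, so $\Sigma^{-1}$ has dual norm at most $C_R$. The identities
$$\partial\Sigma^{-1}=-\Sigma^{-1}(\partial\Sigma)\Sigma^{-1},\qquad \partial\log\det\Sigma=\operatorname{tr}(\Sigma^{-1}\partial\Sigma)$$
then show that the first two derivatives of $\beta$ are bounded by $C_R$ on $\mathcal K$, in the dual norm.

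The function $\kappa\mapsto\langle\beta(\kappa),\tau_*\rangle=N^{-1}\mathbb E_P\log\varphi_\kappa$ is maximal at $\kappa_*$ among all parameters with $\Sigma>0$. Its derivative at $\kappa\in\mathcal K$ is therefore bounded by $C_R|\kappa-\kappa_*|_\infty$.

Write $\kappa,\tau$ and $\kappa',\tau'$ for the statistics of $z$ and $z'$. Then
$$\frac{\ell(z')-\ell(z)}N=\langle\beta(\kappa')-\beta(\kappa),\tau-\tau_*\rangle+\langle\beta(\kappa')-\beta(\kappa),\tau_*\rangle+\langle\beta(\kappa')-\beta(\kappa_*),\tau'-\tau\rangle .$$
The three terms are bounded by $C_R/N$ times $gX$, $g(G+g)$ and $\chi(G+g)$ respectively. ∎

Let $A$ be a disjoint union of at most $2R$ blocks, and let $q_A,p_A$ be the marginal densities on $A$. Given a configuration $y$ on $A$, we define $\mathsf T_yz$ by replacing the initial conditions on $A$ with those of $y$, and adding to $v$ the vector
$$h=\Sigma_{\cdot A}\Sigma_{AA}^{-1}\big(v(y)-v_A\big).$$
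Here $\Sigma$ is the covariance under $P$. Under $P$, the configuration $\mathsf T_yz$ is independent of $z_A$ and has law $P(\,\cdot\mid z_A=y)$. Put $\delta_y=\ell(\mathsf T_yz)-\ell(z)$ and $\mathcal G=\{z_A\text{ is good}\}$. For every $y$ we obtain
$$\frac{q_A(y)}{p_A(y)}=\mathbb E_Pe^{\ell(\mathsf T_yz)}=\frac{\mathbb E_P\big[e^{\ell}e^{\delta_y}\mathbf 1_{\mathcal G}\big]}{P(\mathcal G)} .\tag{8}$$

**Proposition 4.4.** *Let $y$ be good and let $1\le r\le\sqrt{N/m}/C_R$. Then*
$$\big\|e^{\delta_y}\mathbf 1_{\mathcal G}\big\|_{L^r(P)}\le\exp\Big\{C_R\Big(\frac1r+\frac{rm^2}N\Big)\Big\}.\tag{9}$$
*If in addition $r\ge C_R$ and $m\ge C$, then*
$$q_A(y)\le\Big(1+\frac Cm\Big)\exp\Big\{C_R\Big(\frac1r+\frac{rm^2}N\Big)\Big\}\,p_A(y).\tag{10}$$

*Proof.* Put $\epsilon=m/\sqrt N$ and apply Lemma 4.3 with $z'=\mathsf T_yz$. The two configurations differ only on the set $A^+$ of sites within distance $d$ of $A$, and $|A^+|\le C_Rm$. Since $f$ is bounded, $g\le C_R\epsilon$.

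On $\mathcal G$ we have $|h|^2\le C_Rm$. Also
$$N|\hat\tau^k(z')-\hat\tau^k(z)|_\infty\le|h|^2+|h|\big(|\bar v^{A^++k}|+|\bar v^{A^+-k}|\big).$$
The variable $H=\max_k|\bar v^{A^++k}|/(1+|k|)$ is a 1-Lipschitz function of $v$. Bounding the maximum of the squares by their sum gives $\mathbb E_PH^2\le C_Rm$. With $H'=|H-\mathbb E_PH|$, Gaussian concentration gives $\mathbb E_Pe^{H'^2/C_R}\le2$. On $\mathcal G$ we thus have $\chi\le C_R(\epsilon+\sqrt{m/N}\,H')$, and therefore
$$|\delta_y|\le C_R\big[\epsilon^2+\epsilon(X+G+H')+\sqrt{m/N}\,(G^2+H'^2)\big].$$

Apply Hölder's inequality to the five random terms, and use (7) and the bound on $H'$. In the stated range of $r$ this yields $\mathbb E_P[e^{r\delta_y}\mathbf 1_{\mathcal G}]\le C_Re^{C_Rr^2\epsilon^2}$, which proves (9).

To get (10), apply Hölder's inequality in (8). Then use (9), (4), and Lemma 4.1 with $\eta=1/(r-1)$. ∎

## 5. Convergence results

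Both thresholds use the same covering argument. Let $\psi(w,y)\in\{0,1\}$ be a function of the restrictions to $W$ of $R-1\ge0$ auxiliary replicas $w$ and of one further replica $y$. Put $\alpha(y)=\mathbb E_P[\psi\mid y]$. Run the auxiliary replicas in the network with weights $J$, and let $w_j$ be their restriction to $W+j$. Define
$$\Xi_{jj'}=\mathbb E\int\frac{q_j(y)\,q_{j'}(y)}{\pi(y)}\,\psi(w_j,y)\,\psi(w_{j'},y)\,dy .$$

**Lemma 5.1.** *Suppose that $R=O(\log N)$, $m\le N^{2/3}$ and $N^{-2}\sum_{j,j'}\Xi_{jj'}\le\int\alpha^2\pi+o(1)$. Then*
$$\mathbb E\Delta_m(J)\le1-\int\alpha\pi+o(1).$$

*Proof.* Let $\bar q(y)=N^{-1}\sum_jq_j(y)\psi(w_j,y)$. Since $\bar q\le\check q$ and $\alpha\le1$,
$$\Delta_m(J)\le1-\int\bar q+\Big(\int\frac{(\bar q-\alpha\pi)^2}{\pi}\Big)^{1/2}.$$
Corollary 4.2 gives $\mathbb E\int\bar q=\mathbb E_Q\psi=\int\alpha\pi+o(1)$. In the same way, $\mathbb E\int\alpha\bar q=\int\alpha^2\pi+o(1)$. Finally $\mathbb E\int\bar q^2/\pi=N^{-2}\sum\Xi_{jj'}$. Expanding the square shows that the integral under the root has expectation $o(1)$. ∎

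We can now prove the main result. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2.** *In the finite-range model of Section 2, assume that $\Lambda^{\rm row}>0$, and let $I,\mathcal V$ be given by (3). Then, almost surely,*
$$\lim_{n\to\infty}\ \max_{1\le m\le N}\ \left|\Delta_m(J^n)-\Phi\Big(\frac{mI-\log N}{\sqrt{(\mathcal V/I)\log N}}\Big)\right|=0 .$$
*In particular, for every $\varepsilon>0$, $\Delta_m(J^n)\to0$ if $m\le(1-\varepsilon)(\log N)/I$, and $\Delta_m(J^n)\to1$ if $m\ge(1+\varepsilon)(\log N)/I$.*

*Proof.* Fix $s\in\mathbb R$ and a sequence $m=m(n)$ with $(mI-\log N)/\sqrt{(\mathcal V/I)\log N}\to s$. It suffices to prove that $\Delta_m(J^n)\to\Phi(s)$ almost surely. Uniformity then follows by taking all rational $s$, because $\Delta_m$ is monotone in $m$ and $\Phi$ is a continuous distribution function.

We use $m$ auxiliary replicas and the function $\iota$ of Lemma 3.2. Since $m\sim(\log N)/I$, all constants $C_R$ below are bounded by powers of $\log N$. By Lemma 3.2(i), for every fixed real $b$,
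$$P(\iota>\log N+b\log m)\to\Phi(s).\tag{11}$$

*Step 1: lower bound in mean.* Consider the random set
$$\mathcal A=\{y:\max_j\iota(w_j,y)>\log N+\log m\}.$$
For every $w$ we have $\int e^{\iota(w,y)}\pi(y)\,dy=1$. Markov's inequality and a union bound give $\int_{\mathcal A}\pi\le1/m$. In $\int_{\mathcal A}q_j$ we keep only the index $j$ of the maximum. This yields
$$\mathbb E\Delta_m\ge\mathbb E\int_{\mathcal A}(\check q-\pi)\ge Q(\iota>\log N+\log m)-\frac1m .$$
The right side tends to $\Phi(s)$, by Corollary 4.2 and (11).

*Step 2: upper bound in mean.* Let $\psi(w,y)=1$ exactly when $w$ and $y$ are good and $\iota(w,y)\le\log N-2\log m$. By (4) and (11), $\int\alpha\pi\to1-\Phi(s)$. We check the hypothesis of Lemma 5.1. Taking $m+2$ replicas and $r=N^{1/4}$ in (10), we have, uniformly in $A$,
$$q_A\le(1+o(1))\,p_A\quad\text{on good configurations}.\tag{12}$$

Suppose first that $|j-j'|>m+d$. Let $A$ consist of the auxiliary replicas on both windows, replica $m+1$ on $W+j$, and replica $m+2$ on $W+j'$. The replicas are independent given $J$, and the two windows are independent under $P$. Therefore
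$$\begin{aligned}\Xi_{jj'}&=\int\frac{q_A(w,w',y,y)}{\pi(y)}\,\psi(w,y)\psi(w',y)\,dw\,dw'\,dy\\&\le(1+o(1))\int\frac{p(w,y)\,p(w',y)}{\pi(y)}\,\psi(w,y)\psi(w',y)\,dw\,dw'\,dy=(1+o(1))\int\alpha^2\pi .\end{aligned}$$

There remain at most $CmN$ pairs. For these, the Cauchy–Schwarz inequality and stationarity give $\Xi_{jj'}\le\Xi_{00}$. By (12) and Lemma 3.2(ii),
$$\Xi_{00}\le C\int\frac{p(w)\,p(y,y\mid w)}{\pi(y)}\,\psi\,dw\,dy\le C\int p(w,y)\,e^{\iota}\,\psi\,dw\,dy\le\frac{CN}{m^2}.$$
These pairs contribute at most $C/m$ to $N^{-2}\sum\Xi_{jj'}$. Lemma 5.1 and Step 1 now give $\mathbb E\Delta_m\to\Phi(s)$.

*Step 3: continuity in the weights.* Let $J,J'$ have operator norms at most $L$, and let $C$ depend on $L$ from now on. We claim that
$$|\Delta_m(J)-\Delta_m(J')|\le C\sqrt{m\,\|J-J'\|_{\rm op}} .\tag{13}$$

Condition on the initial conditions and the currents, and let $h$ be a deterministic vector. By the chain rule, the relative entropy of the law of $v$ with respect to that of $v+h$ is
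$$\frac1{2\sigma^2}\sum_t\mathbb E\big|h_t+J\big(x_t(v-h)-x_t(v)\big)\big|^2\le C|h|^2 .$$
By Pinsker's inequality, the two laws are within $C|h|$ in total variation. So adding independent $\mathcal N(0,\varepsilon^2)$ variables to the $v$-coordinates of a window moves its law by at most $C\varepsilon\sqrt m$. The same holds for $J'$.

Now drive both networks with the same initial conditions, currents and noises. Induction on $t$ gives $|v-v'|\le C\sqrt N\,\|J-J'\|_{\rm op}$. Hence
$$\frac1N\sum_j|v^{W+j}-v'^{\,W+j}|\le C\sqrt m\,\|J-J'\|_{\rm op}.$$
After the Gaussian variables are added, the two shift-averaged laws are therefore within $C\sqrt m\,\|J-J'\|_{\rm op}/\varepsilon$. The choice $\varepsilon=\|J-J'\|_{\rm op}^{1/2}$ proves (13).

*Step 4: almost sure convergence.* For unit vectors $a,a'$, the variable $\langle a,Ja'\rangle$ is Gaussian, with bounded mean and variance at most $C/N$. A union bound over a $1/4$-net of the sphere gives an $L$ such that $\mathbb P(\|J\|_{\rm op}\le L-1)\ge3/4$.

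Let $M_n$ be a median of $\Delta_m(J)$. The two sets
$$\{\|J\|_{\rm op}\le L-1,\ \Delta_m\le M_n\},\qquad\{\|J\|_{\rm op}\le L-1,\ \Delta_m\ge M_n\}$$
each have probability at least $1/4$. The covariance operator of $J$ has norm at most $C/N$. By Gaussian concentration, $J$ lies within Hilbert–Schmidt distance $N^{-1/4}$ of both sets, except on an event of probability at most $Ce^{-\sqrt N/C}$.

Outside that event, (13) gives $|\Delta_m(J)-M_n|\le C\sqrt m\,N^{-1/8}$. Since $\mathbb E\Delta_m\to\Phi(s)$, it follows that $M_n\to\Phi(s)$. The Borel–Cantelli lemma completes the proof. ∎

When $\Lambda^{\rm row}=0$, the frozen field vanishes and $I=0$. An example is $J_{ij}=\bar J/N+(\xi_{ij}-\xi_{i,j+1})/\sqrt N$, with independent standard normal $\xi_{ij}$. A window can still be recognized from the $m^2$ weights inside it, but it has to be much longer.

**Theorem 5.3.** *In the finite-range model of Section 2, assume that $\Lambda^{\rm row}=0$.*

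*(i) There is $b_->0$ such that $\mathbb E\Delta_m(J^n)\to0$ whenever $m\le b_-\sqrt{N\log N}$.*

*(ii) If $\Lambda\not\equiv0$ and $\mu_I$ is not a point mass, there is $b_+<\infty$ such that $\mathbb E\Delta_m(J^n)\to1$ whenever $m\ge b_+\sqrt{N\log N}$.*

*Proof.* (i) By monotonicity we may take $m=\lfloor b\sqrt{N\log N}\rfloor$, with $b\in(0,1]$ to be chosen. The constants $C$ below do not depend on $b$. We apply Lemma 5.1 with no auxiliary replica and with $\psi=\alpha=\mathbf 1\{y\text{ is good}\}$. By (4), it suffices to prove that $N^{-2}\sum\Xi_{jj'}\le1+o(1)$.

Take two replicas. Let $A$ consist of the first on $W+j$ and the second on $W+j'$. Since $F=0$, the replicas are independent under $P$. Hence $p_A(y,y)=\pi(y)^2$ and
$$\Xi_{jj'}=\int_{y\text{ good}}\frac{q_A(y,y)}{p_A(y,y)}\,\pi(y)\,dy .\tag{14}$$
Fix a constant $r$ large enough that (10) applies and, by Lemma 4.1, $\|e^\ell\|_{L^{r/(r-1)}(P)}\le C$. Then $\Xi_{jj'}\le CN^{Cb^2}$ for all $j,j'$. The pairs with $|j-j'|\le3m$ contribute at most $CmN^{Cb^2-1}$, which tends to 0 if $b$ is small.

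Now let $|j-j'|>3m$. Take $y\sim\pi$ independent of $z\sim P$, and put $z'=\mathsf T_{(y,y)}z$ and $\delta=\ell(z')-\ell(z)$. We claim that the quantities of Lemma 4.3 satisfy
$$\mathbb E(g^2+\chi^2)\le Cm/N .\tag{15}$$

Let $z_{(1)}$ and $z_{(2)}$ be obtained from $z$ by substituting $y$ in only the first or only the second replica. Each has law $P$. Each differs from $z$ only in the $d$-neighbourhood of its window, and the two neighbourhoods are more than $m$ apart.

Up to an additive constant, an entry of $N\hat\kappa$, or of $N\hat\tau^k$ with $|k|\le m$, is a sum of terms involving one or two sites, at distance at most $m$. No term meets both neighbourhoods. So the increment of this entry from $z$ to $z'$ equals
$$\big[Y_1(z_{(1)})-Y_1(z)\big]+\big[Y_2(z_{(2)})-Y_2(z)\big],$$
where $Y_i$ is the sum of the $O(m)$ terms that meet the $i$th neighbourhood. Under $P$, each term has bounded variance and is independent of all but $O(1)$ others. Thus $\operatorname{Var}_PY_i\le Cm$. Each bracket is a difference of two variables with the same law, so its second moment is at most $Cm$.

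For $|k|>m$, the increment of an entry of $N\hat\tau^k$ is a sum of $O(m)$ terms with bounded second moments. Its second moment is at most $Cm^2$. Summing these bounds over $k$ with the weights $(1+|k|)^{-2}$ proves (15).

Lemma 4.3, (7) and (15) give $\mathbb E|\delta|\le C\sqrt{m/N}\le N^{-1/5}$ for large $N$. So $\mathbb P(|\delta|>N^{-1/10})\le N^{-1/10}$. We insert (8) into (14) and split the expectation according to this event. Hölder's inequality with exponents $r/(r-1)$, $2r$, $2r$, together with (9), gives
$$\Xi_{jj'}\le\Big(1+\frac Cm\Big)\Big(e^{N^{-1/10}}+CN^{Cb^2-1/(20r)}\Big).$$
For small $b$ this is $1+o(1)$, uniformly over these pairs.

(ii) Take $m=\lceil b\sqrt{N\log N}\rceil$. Put $J^\circ=J-\mathbb EJ$ and $\varepsilon^i=f(u^i_0)-\int f\,d\mu_I$. The hypotheses imply that $s_0:=\Lambda(0,0)\operatorname{Var}(\varepsilon^0)>0$. For a configuration $y$ on $W$, define
$$Z_j(y)=\sum_{i,i'\in W}J^\circ_{i+j,\,i'+j}\,(v^i_1-c_1)\,\varepsilon^{i'},\qquad \mathcal A=\Big\{y:\max_jZ_j(y)>\frac{s_0m^2}{2N}\Big\}.$$

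For a fixed good $y$, the variable $Z_j(y)$ is centred Gaussian with variance at most $Cm^2/N$. Hence
$$\mathbb E\int_{\mathcal A}\pi\le\frac Cm+Ne^{-m^2/(CN)},$$
which tends to 0 if $b$ is large.

Let $Z$ be the value of $Z_0$ at the actual trajectories of the network on $W$. By stationarity, $\mathbb E\int_{\mathcal A}\check q\ge\mathbb P(Z>s_0m^2/(2N))$. Write $Z=\langle\xi,\xi'\rangle$, where $\xi=J^\circ_{WW}\varepsilon^W$ and $\xi'=(v_1^i-c_1)_{i\in W}$.

Given $u_0$, these two vectors are jointly Gaussian. The first is centred, with covariance of norm at most $Cm/N$. The second has covariance of norm at most $C$ and second moment at most $Cm$. The Gaussian Poincaré inequality gives $\operatorname{Var}(Z\mid u_0)\le Cm^2/N$. Moreover,
$$\mathbb E[Z\mid u_0]=\frac mN\sum_{i\in W}\sum_l\Lambda(0,l)\,\varepsilon^if(u_0^{i+l}),$$
which has mean $s_0m^2/N$ and variance at most $Cm^3/N^2$. By Chebyshev's inequality, $\mathbb P(Z\le s_0m^2/(2N))\le CN/m^2\to0$. Since $\Delta_m\ge\int_{\mathcal A}(\check q-\pi)$, the result follows. ∎

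*Remark 2.* By Corollary 4.2 with $R=1$, for $m=o(N)$ and any test functions with values in $[0,1]$ chosen independently of $J$, the difference between their integrals against $\check q$ and $\pi$ tends to 0 in probability. Theorem 5.2 shows that, when $\Lambda^{\rm row}>0$, an observer who knows $J$ can reject $\mu_e$ from one recording of $(1+\varepsilon)(\log N)/I$ adjacent neurons, without knowing their position.
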